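# On a Short Proof of a Corrected Guarantee for Detecting Low-pass Graph Signals under Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Wai stated a sample complexity bound for a $K$-means score detector of low-pass graph filters, where the graph is a stochastic block model and only $n$ of its $N$ nodes are observed. Their statement needs a correction. If its hypothesis on bulk eigenvectors holds for large dense block models, its conclusion fails for small $n/N$ and a suitable graph-dependent filter. We give a short proof of a corrected statement, under their four hypotheses and the sub-Gaussian condition that their proof uses implicitly. One elementary inequality, applied twice, replaces all the imported subspace perturbation results. The corrected bound is informative when $n/N$ is close to one, or when the nodes are sampled uniformly and the leading eigenvectors of the filter have small entries. It needs neither a flat filter nor a ceiling on the noise variance.

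*Index Terms:* low-pass graph filter, partial observations, $K$-means score, stochastic block model.

## I. Introduction

Many methods of graph signal processing presume that the data come from a low-pass filter, so it is useful to test this premise when the graph is unknown. Zhang, He and Wai [2] did so by measuring how well the leading eigenvectors of the sample covariance can be clustered. Wai et al. [3] studied those eigenvectors when some nodes are hidden. Nguyen and Wai [1] combined the two analyses into a finite-sample guarantee for the detector under partial observations.

The argument in [1] is the only proof of that guarantee known to us. It runs a separate chain of inequalities for each hypothesis. It also imports a subspace perturbation bound from [3], two block model estimates from [2], and a covariance bound from [4]. We ask how much of this machinery is needed. Our contributions are:

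- We give a proof whose only perturbation tool is Lemma 1, a direct consequence of the eigenvalue equation and Weyl's inequality. It handles both the random graph and the sample covariance, and gives one two-sided estimate for both hypotheses. The other inputs are the inequalities of Bernstein and Hoeffding.
- We show that one step of [1] is invalid under the alternative hypothesis, and that this affects the statement itself (Proposition 1). **We therefore do not prove [1, Theorem 1] as printed.** We prove a corrected version, and Section III-A lists every difference.

Several ideas are borrowed. The QR normalization and the view of the score as a distance are already used in [1]. Lemma 1 adapts the residual argument of Davis and Kahan [5], and a related bound for low-rank matrices appears in Lei and Rinaldo [6]. The treatment of the degrees in Lemma 2 follows Oliveira [7] and Chung and Radcliffe [8].

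Section II sets up the model, Section III states the theorem, and Section IV gives the counterexample. The proof is in the Appendix.

**Notations.** The spectral (or Euclidean) and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $\mu_k(\cdot)$ for the $k$th *largest* eigenvalue and $s_{\min}(\cdot)$ for the smallest singular value.

## II. Problem Statement

Let $G$ be an undirected graph on $N$ nodes with adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$. Let $\mathbf v_1,\dots,\mathbf v_N$ be orthonormal eigenvectors of $\mathbf L_{\rm norm}=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. A filter with frequency response $h$ is
$$\mathcal H=\sum_i h(\lambda_i)\mathbf v_i\mathbf v_i^\top=\mathbf U\,{\rm diag}(h_1,\dots,h_N)\,\mathbf U^\top .$$
As in [1], the responses have distinct magnitudes, and $\mathbf U$ lists the $\mathbf v_i$ so that $|h_1|>\dots>|h_N|$. The response may depend on $G$.

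Fix $2\le K<n\le N$, and let $\mathbf E_o\in\{0,1\}^{n\times N}$ select the observed nodes. We see $M$ independent copies of
$$\mathbf y_o=\mathbf E_o(\mathcal H\mathbf x+\mathbf w).$$
Here $\mathbf x$ and $\mathbf w$ are centered and uncorrelated, with covariances $\mathbf I$ and $\sigma^2\mathbf I$. All statements about the law of the signals are conditional on the graph, the filter and the observed set.

**Definition 1.** The filter is *$K$-low-pass* if $\max_{i>K}|h(\lambda_i)|<\min_{i\le K}|h(\lambda_i)|$.

**Problem 1.** From $K$ and the samples alone, decide whether the filter is $K$-low-pass ($\mathcal T_0$) or not ($\mathcal T_1$). The true hypothesis is denoted $\mathcal T_{\rm gnd}$.

Let $\mathbf U_K$ be the first $K$ columns of $\mathbf U$, and put $\mathbf U_{o,K}=\mathbf E_o\mathbf U_K$. Under $\mathcal T_0$, the matrix $\mathbf U_K$ is a column permutation of $\mathbf V_K=[\mathbf v_1,\dots,\mathbf v_K]$. Under $\mathcal T_1$, one of its columns is a *bulk* eigenvector $\mathbf v_l$, $l>K$.

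## III. Low-pass Detection with Partial Observations

The noiseless, true and sample covariances are
$$\overline{\mathbf C}_o=\mathbf E_o\mathcal H^2\mathbf E_o^\top,\qquad \mathbf C_o=\overline{\mathbf C}_o+\sigma^2\mathbf I,\qquad \widehat{\mathbf C}_o=\frac1M\sum_{m=1}^M\mathbf y_{o,m}\mathbf y_{o,m}^\top .$$
The best center of a cluster is its mean, so the $K$-means score of the rows of $\mathbf X$ is
$$\mathbb K^*(\mathbf X)=\min\{\|\mathbf X-\mathbf Y\|_F^2:\ \mathbf Y\text{ has at most }K\text{ distinct rows}\}.\tag{1}$$

**Algorithm 1** (from [1], [2]). Compute orthonormal top-$K$ eigenvectors $\widehat{\mathbf Q}_K$ of $\widehat{\mathbf C}_o$. Return $\widehat{\mathcal T}=\mathcal T_0$ if $\sqrt{\mathbb K^*(\widehat{\mathbf Q}_K)}<\delta$, and $\widehat{\mathcal T}=\mathcal T_1$ otherwise.

### A. Performance Analysis and Theoretical Insights

Hypotheses H1–H4 are those of [1], called A1–A4 in its poster version.

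**H1.** With probability at least $1-\delta_{\rm gap}$,
$$\mu_K(\overline{\mathbf C}_o)-\mu_{K+1}(\overline{\mathbf C}_o)-\|\widehat{\mathbf C}_o-\overline{\mathbf C}_o\|_2\ge\rho_{\rm gap}>0 .$$

**H2.** $|h_{K+1}|/|h_K|\le\eta<1$ and $h_1^2/h_K^2\le\gamma$.

**H3.** $G\sim{\rm SBM}(N,K,r,p)$. That is, there are $K$ equal blocks, and edges are independent, with probability $p+r$ within a block and $r$ between blocks. Moreover, $p\ge r>0$ and $p/K+r\ge(32\log N+1)/N$.

**H4.** For a constant $c_{\rm SBM}\in(0,1]$, we have $\min_{l>K}\mathbb K^*(\mathbf v_l)\ge c_{\rm SBM}$ with probability at least $1-\delta_{\rm SBM}$.

H4 is described as a conjecture in [1], and it remains a hypothesis here. The proof in [1] also invokes [4, Theorem 2.1], which requires sub-Gaussian signals. We use the following consequence of that requirement. Gaussian signals satisfy it with $b=2$.

**H5.** For a constant $b$, each entry $y$ of $\mathbf y_o$ satisfies $\mathbb E y^{2k}\le k!\,(b\,\mathbb E y^2)^k$ for all integers $k\ge1$.

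Take a QR factorization $\sqrt{N/n}\,\mathbf U_{o,K}=\mathbf Q_K\mathbf R_K$, where $\mathbf R_K$ has nonnegative diagonal. Put
$$\epsilon^2=\frac{1225K^3\log N}{p(N-K)},\qquad \theta=\|\mathbf I-\mathbf R_K\|_2,\qquad \beta=\frac{\eta^2}{s_{\min}(\mathbf U_{o,K})^2},$$
with $\beta=\infty$ if the denominator vanishes. Let $\nu$ be the largest absolute entry of $\mathbf U_K$.

**Theorem 1.** *Assume H1–H5, and choose $c_o$ in one of the following ways.*

*(a) For an arbitrary observed set,*
$$c_o=c_{\rm SBM}-4\,(N/n-1+\theta).$$

*(b) For a uniformly random observed set, independent of the graph and the filter,*
$$c_o=\frac nN\Big(c_{\rm SBM}-6\nu\sqrt{KN\log N/n}\Big).$$

*(c) Any number such that $\mathbb K^*(\mathbf U_{o,K})\ge c_o$ whenever $\mathcal T_1$ and the event in H4 hold.*

*Suppose that $c_o>0$ and*
$$\tilde\delta_{\min}:=\min\Big\{\delta-\sqrt{N/n}\,\epsilon,\ \sqrt{N/n}\sqrt{c_o}-\delta\Big\}>0,\tag{2}$$
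$$\tilde\sigma:=\frac{\rho_{\rm gap}\big(\tilde\delta_{\min}-\sqrt K(\theta+\beta)\big)}{2\sqrt K}>0,\tag{3}$$
$$\sqrt{M/\log M}\ge 6b\,{\rm tr}(\mathbf C_o)/\tilde\sigma.\tag{4}$$
*Then*
$$\mathbb P(\widehat{\mathcal T}=\mathcal T_{\rm gnd})\ge1-3/N-2/M-\delta_{\rm gap}-\delta_{\rm SBM}.\tag{5}$$

As in [1], the conditions involve quantities that depend on the random graph. If they do not hold almost surely, the proof gives the same error bound for the event that they hold and the detector errs.

**Conventions.** We have corrected three notational slips in [1].

- Its algorithm compares $\mathbb K^*$ with $\delta$, while its conditions on $\delta$ come from bounds on $\sqrt{\mathbb K^*}$.
- Its eigenvalue indices in H1, read literally, give a nonpositive gap.
- Its theorem inverts the QR scaling used in its appendix. We follow the appendix.

**Comparison with the printed theorem.** With these conventions and H5, the differences are as follows.

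1. *The score under $\mathcal T_1$.* The printed theorem takes $c_o=c_{\rm SBM}-2\epsilon^2$ unconditionally. Case (c) allows this value whenever it is a valid lower bound. Cases (a) and (b) are values that we derive from H4.

2. *The filter term.* The printed theorem has $6\gamma\eta$ in place of $\beta$. Its condition implies ours when $n\ge N/100$ and $\tilde\delta_{\min}\le1/2$. The latter is automatic in (a) and (b), since there $Nc_o/n\le1$. Indeed, the printed condition gives $6\eta<8^{-1/2}-\theta\le8^{-1/2}(1-\theta)^2$, so
$$\beta\le\frac Nn\frac{\eta^2}{(1-\theta)^2}\le\frac{100}{6\sqrt8}\,\eta\le6\gamma\eta .$$
Outside this range we claim only the version with $\beta$.

3. *The trace.* The full text of [1] has ${\rm tr}(\overline{\mathbf C}_o)$ in (4), but the result it cites from [4] gives ${\rm tr}(\mathbf C_o)$. We prove the latter version. The two agree when $\sigma=0$, and both have the poster's form $\sqrt{M/\log M}=\Omega(1/\tilde\sigma)$.

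4. *Improvements.* The printed theorem requires the quantity in (3) to exceed $\sigma^2$, while we need only positivity. We never use $\gamma$, and from H1 we use only $\mu_K(\overline{\mathbf C}_o)\ge\rho_{\rm gap}$. The terms $4/N+5/M$ become $3/N+2/M$.

At $n=N$, case (a) gives $c_o=c_{\rm SBM}$ and $\beta=\eta^2$, so the first two changes lose nothing. Case (a) is informative only for $n/N$ close to one. Case (b) reaches small ratios when $\nu$ is small. For example, if $\nu^2=O(\log N/N)$ and $n\gg K\log^2N$, the upper limit on $\delta$ in (2) tends to $\sqrt{c_{\rm SBM}}$. We do not prove such a bound on $\nu$.

## IV. Why a Correction Is Needed

Lemma 1 of [1] asserts that $|\mathbb K^*(\mathbf U_{o,K})-\mathbb K^*(\mathbf U_K)|\le2\epsilon^2$. It is proved for $\mathbf U_K=\mathbf V_K$, where both scores are small. It is then applied under $\mathcal T_1$, where $\mathbf U_K$ contains a bulk eigenvector.

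However, hiding nodes lowers the score. Restricting a minimizer of (1) and averaging over a uniform observed set gives
$$\mathbb E\,\mathbb K^*(\mathbf U_{o,K})\le(n/N)\,\mathbb K^*(\mathbf U_K).$$
This is the factor $n/N$ in case (b). Without it, the printed theorem admits thresholds larger than any possible score.

**Proposition 1.** *Fix $K\ge2$ and $p\ge r>0$ with $p+r\le1$. Suppose that H4 holds with $\delta_{\rm SBM}\le1/2$ for infinitely many $N$. Take any large such $N$, and any $n$ with $K<n\le c_{\rm SBM}N/(12K)^2$.*

*Then there are $\delta$, $M$ and a graph-dependent non-low-pass filter, with noiseless Gaussian signals, that satisfy H1–H5 and the printed conditions of [1, Theorem 1]. The printed success probability is at least $1/4$, but the detector always errs.*

*Proof.* Since $\sum_l\|\mathbf E_o\mathbf v_l\|_2^2=n$, some $K$ bulk eigenvectors have total observed squared norm at most $Kn/(N-K)\le2Kn/N$. Give them response $1$. Give response $1/20$ to further eigenvectors, one at a time, until the observed parts of all the chosen vectors span exactly $K$ dimensions. Give the rest response $0$. Then $\overline{\mathbf C}_o$ has rank $K$, so its $K$th eigengap is positive.

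Perturb the responses slightly to make their magnitudes distinct. The gap stays positive, and H2 holds with $\eta=1/12$ and $\gamma=2$. The model of [1] forces the $\lambda_i$ to be distinct, so a polynomial realizes these responses. The filter is not low-pass, and $\|\mathbf R_K\|_2\le\sqrt{2K}$ under either QR scaling. Hence
$$\sqrt K(\theta+6\gamma\eta)\le\sqrt K\,(2+\sqrt{2K})<3K .$$

Put $a=\sqrt{c_{\rm SBM}N/n}\ge12K$ and $\delta=a/2$. For large $N$, H3 holds and $\epsilon\le\sqrt{c_{\rm SBM}}/4$. The printed $\tilde\delta_{\min}$ is then at least $a/4\ge3K$.

Let $\rho_{\rm gap}$ be half the smallest eigengap over the finitely many graphs. The printed $\tilde\sigma$ is then positive. As $M\to\infty$, the sample size condition holds, and the law of large numbers gives H1 with $\delta_{\rm gap}\to0$. So the printed success probability eventually exceeds $1/4$.

Yet $\mathbb K^*(\widehat{\mathbf Q}_K)\le\|\widehat{\mathbf Q}_K\|_F^2=K<\delta$ for every input. The detector returns $\mathcal T_0$, whether it thresholds the score or its square root. ∎

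**Conclusions.** Under H1–H5, the corrected guarantee follows from one perturbation inequality and standard concentration bounds. Proving H4, and bounding $\nu$ for bulk eigenvectors, are not addressed here.

## Appendix: Proof of Theorem 1

**Additional Notations.** Write $\kappa=\sqrt{\mathbb K^*}$. By (1), $\kappa$ is the distance to the set of matrices with at most $K$ distinct rows. Scaling, right multiplication and row deletion all preserve that property. Thus $\kappa$ is positively homogeneous, and
$$|\kappa(\mathbf X)-\kappa(\mathbf Y)|\le\|\mathbf X-\mathbf Y\|_F,\qquad \kappa(\mathbf X\mathbf B)\le\|\mathbf B\|_2\,\kappa(\mathbf X),\qquad \kappa(\mathbf E_o\mathbf X)\le\kappa(\mathbf X).\tag{6}$$

Work on the events of H1, H4 and Lemmas 2–4 below. By a union bound, they hold together with the probability in (5).

Apply Lemma 1 with $\mathbf S=\widehat{\mathbf C}_o-\sigma^2\mathbf I$, $\mathbf S_0=\overline{\mathbf C}_o$ and $\mathbf Q=\mathbf Q_K$. The shift by $\sigma^2\mathbf I$ does not change $\widehat{\mathbf Q}_K$. Lemma 3 and (4) give $\|\mathbf S-\mathbf S_0\|_2<\tilde\sigma$. Moreover,
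$$\overline{\mathbf C}_o=\mathbf U_{o,K}\,{\rm diag}(h_1^2,\dots,h_K^2)\,\mathbf U_{o,K}^\top+\mathbf T,\qquad \mathbf 0\preceq\mathbf T\preceq\eta^2h_K^2\,\mathbf I .$$
The projection $\mathbf I-\mathbf Q_K\mathbf Q_K^\top$ annihilates the first term, so $\|(\mathbf I-\mathbf Q_K\mathbf Q_K^\top)\overline{\mathbf C}_o\|_2\le\eta^2h_K^2$. Also, $\mu_K(\overline{\mathbf C}_o)$ is at least $h_K^2s_{\min}(\mathbf U_{o,K})^2$ by this decomposition, and at least $\rho_{\rm gap}$ by H1. Lemma 1 therefore gives
$$|\kappa(\widehat{\mathbf Q}_K)-\kappa(\mathbf Q_K)|<\sqrt K\,(\beta+2\tilde\sigma/\rho_{\rm gap}).$$
Since $\|\mathbf Q_K-\sqrt{N/n}\,\mathbf U_{o,K}\|_F=\|\mathbf I-\mathbf R_K\|_F\le\sqrt K\theta$, we obtain from (6) and (3)
$$\Big|\kappa(\widehat{\mathbf Q}_K)-\sqrt{N/n}\;\kappa(\mathbf U_{o,K})\Big|<\sqrt K\,(\theta+\beta+2\tilde\sigma/\rho_{\rm gap})=\tilde\delta_{\min}.\tag{7}$$

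Under $\mathcal T_0$, (6) and Lemma 2 give $\kappa(\mathbf U_{o,K})\le\kappa(\mathbf V_K)\le\epsilon$. Hence $\kappa(\widehat{\mathbf Q}_K)<\delta$ by (7) and (2).

Under $\mathcal T_1$, we have $\kappa(\mathbf U_{o,K})\ge\sqrt{c_o}$, by Lemma 4 in cases (a) and (b), and by definition in case (c). Hence $\kappa(\widehat{\mathbf Q}_K)>\delta$ by (7) and (2). ∎

### Technical Lemmas

**Lemma 1.** *Let $\mathbf S,\mathbf S_0$ be symmetric with $\mu:=\mu_K(\mathbf S_0)>0$, and let $\widehat{\mathbf Q}$ consist of orthonormal top-$K$ eigenvectors of $\mathbf S$. Let $\mathbf Q$ be any matrix with $K$ orthonormal columns, and put $\mathbf\Pi=\mathbf I-\mathbf Q\mathbf Q^\top$. Then*
$$|\kappa(\widehat{\mathbf Q})-\kappa(\mathbf Q)|\le\frac{\sqrt K}{\mu}\big(\|\mathbf\Pi\mathbf S_0\|_2+2\|\mathbf S-\mathbf S_0\|_2\big).$$

*Proof.* Put $\Delta=\|\mathbf S-\mathbf S_0\|_2$. By Weyl's inequality, each column $\mathbf q$ of $\widehat{\mathbf Q}$ has eigenvalue $\lambda\ge\mu-\Delta$. Thus
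$$\mu\|\mathbf\Pi\mathbf q\|_2\le(\lambda+\Delta)\|\mathbf\Pi\mathbf q\|_2\le\|\mathbf\Pi\mathbf S\mathbf q\|_2+\Delta\le\|\mathbf\Pi\mathbf S_0\|_2+2\Delta .$$
So $\|\mathbf\Pi\widehat{\mathbf Q}\|_F$ is at most the claimed bound. From $\widehat{\mathbf Q}=\mathbf Q(\mathbf Q^\top\widehat{\mathbf Q})+\mathbf\Pi\widehat{\mathbf Q}$ and (6), we get $\kappa(\widehat{\mathbf Q})\le\kappa(\mathbf Q)+\|\mathbf\Pi\widehat{\mathbf Q}\|_F$. The other direction follows because $\|\mathbf\Pi\widehat{\mathbf Q}\|_F^2=K-\|\mathbf Q^\top\widehat{\mathbf Q}\|_F^2$ is symmetric in $\mathbf Q$ and $\widehat{\mathbf Q}$. ∎

**Lemma 2.** *Under H3, $\kappa(\mathbf V_K)\le\epsilon$ with probability at least $1-2/N$.*

*Proof.* We use the matrix Bernstein inequality [9, Theorem 1.4]. For independent centered symmetric $N\times N$ matrices with $\|\mathbf X_i\|_2\le1$ and $\sum_i\mathbb E\mathbf X_i^2\preceq d\,\mathbf I$, it states that
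$$\mathbb P\Big(\Big\|\sum_i\mathbf X_i\Big\|_2\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2d+2t/3}\Big).$$

Put $d=N(p/K+r)$ and $u=\sqrt{d\log N}$. H3 gives $N\ge4$, $2\le u\le d/5$ and $d\le\frac32Np$. Let $\mathbf Z\in\{0,1\}^{N\times K}$ be the block membership matrix, and let $\mathcal A=\mathbf Z(p\mathbf I+r\mathbf 1\mathbf 1^\top)\mathbf Z^\top$. Then $\mu_K(\mathcal A)=Np/K$. Whether or not loops are allowed, $\mathbb E\mathbf A$ and $\mathbb E\mathbf D$ are within $1$ of $\mathcal A$ and $d\,\mathbf I$ in spectral norm.

Let $\mathbf F_{ij}$ be the adjacency matrix of the single edge $ij$. Then $\mathbf A=\sum_{i\le j}A_{ij}\mathbf F_{ij}$ and $\mathbf D=\sum_{i\le j}A_{ij}\mathbf F_{ij}^2$. Since $\mathbf F_{ij}^4=\mathbf F_{ij}^2$, both centered sums have matrix variance at most $\mathbb E\mathbf D\preceq d\,\mathbf I$. At $t=2.5u$, each tail probability is at most $2N^{-3/2}\le1/N$. So with probability at least $1-2/N$,
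$$\|\mathbf A-\mathcal A\|_2\le3u,\qquad\|\mathbf D-d\,\mathbf I\|_2\le3u .$$

Put $\mathbf S=\mathbf I-\mathbf L_{\rm norm}$ and $\mathbf\Gamma=(\mathbf D/d)^{1/2}$. Then $\|\mathbf S\|_2\le1$, $\|\mathbf\Gamma-\mathbf I\|_2\le3u/d$ and $\|\mathbf\Gamma\|_2\le2$. The identity
$$\mathbf A/d-\mathbf S=(\mathbf\Gamma-\mathbf I)\mathbf S\mathbf\Gamma+\mathbf S(\mathbf\Gamma-\mathbf I)$$
gives $\|\mathbf S-\mathcal A/d\|_2\le9u/d+3u/d=12u/d$.

Apply Lemma 1 with $\mathbf S_0=\mathcal A/d$ and $\mathbf Q=\sqrt{K/N}\,\mathbf Z$. Here $\kappa(\mathbf Q)=0$ and $\mathbf\Pi\mathbf S_0=\mathbf 0$, so
$$\kappa(\mathbf V_K)^2\le K\Big(\frac{24Ku}{Np}\Big)^2\le\frac{864K^3\log N}{Np}\le\epsilon^2.\qquad∎$$

**Lemma 3.** *Under H5, $\|\widehat{\mathbf C}_o-\mathbf C_o\|_F<6b\,{\rm tr}(\mathbf C_o)\sqrt{\log M/M}$ with probability at least $1-2/M$.*

*Proof.* We use Bernstein's inequality in Hilbert space [10]. For i.i.d. centered vectors with $\mathbb E\|\boldsymbol\xi_m\|^k\le\frac12k!B^2L^{k-2}$ for all $k\ge2$, it states that
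$$\mathbb P\Big(\Big\|\frac1M\sum_m\boldsymbol\xi_m\Big\|\ge t\Big)\le2\exp\Big(-\frac{Mt^2}{2B^2+2Lt}\Big).$$
Take $\boldsymbol\xi_m=\mathbf y_{o,m}\mathbf y_{o,m}^\top-\mathbf C_o$, so that $\|\boldsymbol\xi_m\|_F\le\|\mathbf y_{o,m}\|_2^2+\mathbb E\|\mathbf y_o\|_2^2$. By H5 and Minkowski's inequality, $\mathbb E\|\boldsymbol\xi_m\|_F^k\le k!L^k$ with $L=2b\,{\rm tr}(\mathbf C_o)$. Choose $B^2=2L^2$ and $t=3L\sqrt{\log M/M}\le2L$. The tail probability is at most $2M^{-9/8}\le2/M$. ∎

Lemmas 1–3 suffice for case (c). The last lemma replaces the invalid step of [1].

**Lemma 4.** *Suppose that $\mathcal T_1$ and the event in H4 hold. In case (a), $\mathbb K^*(\mathbf U_{o,K})\ge c_o$. In case (b), the same holds with probability at least $1-1/N$ over the observed set.*

*Proof.* Let $\mathbf v$ be a bulk column of $\mathbf U_K$, with observed part $\mathbf v_o$ and hidden part $\mathbf v_h$. By (6), it suffices to show that $\mathbb K^*(\mathbf v_o)\ge c_o$.

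(a) Replace the entries of $\mathbf v_o$ by their cluster means in an optimal partition. The resulting vector has norm at most $1$, so some mean $a$ satisfies $a^2\le1/n$. Assigning every hidden node to the center $a$ gives
$$c_{\rm SBM}\le\mathbb K^*(\mathbf v_o)+\|\mathbf v_h-a\mathbf 1\|_2^2\le\mathbb K^*(\mathbf v_o)+2\|\mathbf v_h\|_2^2+2(N/n-1).$$
The number $x=\sqrt{N/n}\,\|\mathbf v_o\|_2$ is the norm of a column of $\mathbf R_K$, so $x^2\ge2x-1\ge1-2\theta$. Hence $\|\mathbf v_h\|_2^2=1-(n/N)x^2\le N/n-1+2\theta$. Substituting proves the claim.

(b) We use two bounds for sampling without replacement, which follow from [11, Theorems 1, 2 and 4]. Let $Y$ be the sum of $m$ draws from a population lying in an interval of length $w$. Then
$$\mathbb P\big(|Y-\mathbb EY|>w\sqrt{m\ell/2}\big)\le2e^{-\ell}.$$
If the interval is $[0,w]$, then also
$$\mathbb P\big(Y<\mathbb EY-\sqrt{2w\ell\,\mathbb EY}\big)\le e^{-\ell}.$$

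Sort the entries of $\mathbf v$. Assignment to the nearest center shows that some optimal partition of $\mathbf v_o$ is induced by cutting this list into at most $K$ consecutive runs. There are at most $N^{K-1}$ such cuttings.

Fix one, and let $\mathbf f$ be $\mathbf v$ minus its run means. Then $c_{\rm SBM}\le\|\mathbf f\|_2^2\le1$ and $f_i^2\le4\nu^2$. The ranges $w_k$ of the values in the runs satisfy $\sum_kw_k\le2\nu$. The induced partition of $\mathbf v_o$ has cost
$$Y_0-\sum_{k:\,n_k>0}Y_k^2/n_k .$$
Here $Y_0$ sums $f_i^2$ over the observed nodes, and $Y_k$ sums $f_i$ over the $n_k$ observed nodes of run $k$.

Put $\ell=2K\log N$ and $\tau=\nu\sqrt{\ell N/n}$. Apply the second bound to $Y_0$, whose mean is $(n/N)\|\mathbf f\|_2^2$. Apply the first to each $Y_k$, which has mean zero given $n_k$. Except with probability $(2K+1)e^{-\ell}$, the cost is at least
$$\frac nN\big(c_{\rm SBM}-\sqrt8\,\tau-2\tau^2\big).$$
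If $\tau\le1/2$, this is at least $(n/N)(c_{\rm SBM}-4\tau)\ge c_o$. If $\tau>1/2$, then $c_o<0$ and there is nothing to prove. A union bound over the cuttings gives failure probability at most $(2K+1)N^{-K-1}\le1/N$. ∎
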